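\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Time-Inconsistent Agents with Many Deadlines:\\ Exact Trajectories and Reward Schedules That Beat Equal Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long projects usually have several deadlines, and an agent working toward one of them also sees the rewards attached to the others. Akagi et al.\ (2026) solved the continuous-time dynamics of a naive agent with power effort cost for one goal, and treated a multi-stage task as a sequence of independent one-goal tasks. We solve the same model for $n$ goals with arbitrary deadlines, where each reward may also require earlier goals to be met. Under decreasing impatience, the agent's plan can only move downward, and its trajectory consists of at most $2n-1$ explicit arcs followed by rest. The bound $2n-1$ is attained. Without decreasing impatience, plans can move upward with only two goals.

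We then study reward scheduling under generalized hyperbolic discounting $(1+\lambda u)^{-\mu/\lambda}$, with $N$ goals that the agent must all meet. Equal splitting, which is optimal for independent stages, is strictly suboptimal for every $N\ge2$. For a fixed horizon we find the exact $1/N$ term of the optimal progress and the limiting distribution of optimal deadlines. We also determine the optimal progress up to constant factors for all $N$ and all horizons. The gain over independent stages is unbounded exactly when $\mu\le\lambda$, and it is polynomial in $N$ on long horizons when $\mu<\lambda$.
\end{abstract}

\section{Introduction}
A course has weekly assignments and a final examination. A research grant releases each installment only if the earlier reports were delivered. An exercise program pays for an unbroken streak. In each case, what the agent does today depends on several deadlines at once, and missing one of them may cost rewards that lie far ahead. To choose such deadlines and rewards well, a designer must know how they interact.

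This is harder when the agent is time-inconsistent. Under non-exponential discounting the agent keeps revising its plan, so it may pursue a milestone for a while, fall behind, and let it go. With several milestones it could also change its mind about which ones to pursue, in principle any number of times.

Kleinberg and Oren \cite{KO} modeled such replanning on graphs. Akagi et al.\ \cite{A24,A25} obtained closed-form solutions for progress-based tasks, in which the state is a single accumulated quantity. The most general result in this line that we know of is due to Akagi, Kim, Fushihara, Nakahama, Miyazaki and Kurashima \cite{A26}. They give the continuous-time trajectory for one goal under generalized hyperbolic discounting and any power cost. They also show that the best way to divide a horizon $T$ and a budget $R$ into $N$ stages is to divide both equally. Their trajectory theorem concerns a single deadline, and their scheduling theorem assumes that the agent ignores every stage but the current one. We remove both restrictions.

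Our first contribution is a trajectory theorem for any finite family of goals (Theorem~\ref{thm:main}). We keep the naive agent and the power cost of \cite{A26}, and allow any discount function with decreasing impatience. The agent's plans then decrease pointwise over time, so a goal that has been dropped never returns. With $n$ goals, the trajectory has at most $2n-1$ arcs, each given by a one-goal formula. The case $n=1$ contains the generalized hyperbolic trajectory theorem of \cite{A26}.

Our second contribution shows that this result is sharp (Theorem~\ref{thm:sharp}). Whenever decreasing impatience fails, there is a two-goal task in which the agent adopts a goal it had rejected. Under generalized hyperbolic discounting, all $2n-1$ arcs can occur.

Our third contribution concerns scheduling on a fixed horizon, under generalized hyperbolic discounting and without exploitative rewards (Theorem~\ref{thm:fine}). Linking the stages strictly improves on the optimum of \cite{A26} for every $N\ge2$. We compute the optimal progress up to a relative error $O(N^{-3/2})$. As $N$ grows, optimal deadlines become distributed according to the square root of a renewal density, so they are more frequent early than late.

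Our fourth contribution, in the same setting, is the order of the optimal progress for all $N$ and $T$ (Theorem~\ref{thm:order}). With cost exponent $\alpha$ and a long horizon, independent stages yield progress of order $N^{(\alpha-1)/\alpha}$. For $\mu<\lambda$, linked stages yield order $N^{(\alpha-1)/(\alpha-1+\mu/\lambda)}$, and no schedule in our class does better. The gain is a power of $\log N$ when $\mu=\lambda$, and bounded when $\mu>\lambda$.

Section~2 discusses earlier work and Section~3 sets up the model. Trajectories are treated in Section~4 and scheduling in Section~5. Section~6 lists open questions, and the proofs are collected in Section~7.

\section{Related Work}
\paragraph{Time-inconsistent planning and progress-based tasks.}
In the graph model of \cite{KO}, placing intermediate rewards optimally is computationally hard \cite{AK,Tang}. Halpern and Saraf \cite{HS} study how to cut edges into smaller chunks. Progress-based tasks were introduced in discrete time in \cite{A24} and moved to continuous time in \cite{A25,A26}. Our agent, our cost function and the formula for a single arc come from these papers.

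\paragraph{Deadlines and linked incentives.}
Herweg and M\"uller \cite{HM} show that interim deadlines can improve the performance of quasi-hyperbolic agents. Aggarwal, Dizon-Ross and Zucker \cite{ADZ} propose and test time-bundled contracts, in which the payment for later effort depends on present effort, as a way to motivate impatient people. Deferring pay to sustain effort goes back at least to Lazear \cite{Laz}. The idea of linking stages is therefore not new. What we add is the resulting dynamics in the model of \cite{A26}, and matching upper and lower bounds on what linking can achieve there.

\paragraph{Discounting and comparative statics.}
Prelec \cite{Pre} identified decreasing impatience with log-convexity of the discount function. Quah and Strulovici \cite{QS} showed that more patient agents stop later and, under monotonicity assumptions, keep a higher state. Lemma~\ref{lem:compare} below combines their tail-integration argument with the lattice method of Topkis \cite{Top}. The concave majorant in Section~4 is familiar from speed scaling \cite{YDS}.

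\section{Model Definition}
\subsection{Progress-based Task with Many Deadlines}
Fix a horizon $T>0$. A \emph{task} has goals $i=1,\dots,n$. Goal $i$ has a deadline $T_i\in(0,T]$, a level $\theta_i>0$, a reward $R_i\ge0$, and a set $Q_i\ni i$ of required goals, all with deadlines at most $T_i$. A \emph{path} is a non-decreasing absolutely continuous function $y$ on $[0,T]$ with $y(0)=0$. It \emph{meets} the goals in
\[
M(y)=\{i: y(T_i)\ge\theta_i\},
\]
and it earns $R_i$ at time $T_i$ if $Q_i\subseteq M(y)$. Taking $Q_i=\{i\}$ gives separate milestones. Taking $Q_i=\{1,\dots,i\}$ gives a \emph{chain}, in which one miss forfeits all later rewards. A goal is \emph{pending} at time $t$ if $T_i>t$.

\subsection{Perceived Cost and Agent Behavior}
Fix $\alpha>1$ and put $q=1/(\alpha-1)$. Suppose the agent has followed $x$ up to a time $t<T$. A \emph{plan} at $(t,x)$ is a path $y$ that agrees with $x$ on $[0,t]$. Its perceived cost is
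\[
\PP_t[y]=\int_t^T\gamma_t(s)\,y'(s)^\alpha\,ds-\sum_{i:\,T_i>t}\gamma_t(T_i)R_i\,\one[Q_i\subseteq M(y)].
\]
A plan is \emph{optimal} if it minimizes $\PP_t$. As in \cite{A26}, the agent moves at the initial speed of an optimal plan, and takes the largest such speed in case of a tie. A \emph{solution} is a path that obeys this rule at almost every time.

Even with one goal, an instant of indifference can give rise to several solutions. The formula of \cite{A26} selects the one that continues until quitting is strictly better. Accordingly, the agent's \emph{trajectory} is the pointwise greatest solution. Its existence is part of Theorem~\ref{thm:main}.

\subsection{Discount Function}
We make the standing assumptions of \cite{A26}: $\gamma_t(s)\in(0,1]$ is jointly continuous on $0\le t\le s\le T$, it is $C^1$ and non-increasing in $s$, and $\gamma_t(t)=1$. We say that $\gamma$ has \emph{decreasing impatience} if
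\begin{equation}
\gamma_t(s)/\gamma_{t'}(s)\ \text{ is non-decreasing in } s\in[t',T]\quad\text{whenever } t<t'<T. \tag{DI}
\end{equation}
This holds when $\gamma_t(s)=D(s-t)$ with $D$ log-convex. In particular it holds for exponential discounting and for generalized hyperbolic discounting \cite{LP}, which is
\begin{equation}\label{eq:gh}
D(u)=(1+\lambda u)^{-\mu/\lambda},\qquad \lambda,\mu>0 .
\end{equation}

\section{Properties of the Model}
\subsection{Closed Formula for the Trajectory}
Put $\Gamma_t(s)=\int_t^s\gamma_t(r)^{-q}\,dr$. Given a set $S$ of goals, a time $t$ and a progress level $\xi$, let $\phi$ be the least non-decreasing concave function on $[0,\Gamma_t(T)]$ such that $\phi(0)=\xi$ and $\phi(\Gamma_t(T_i))\ge\theta_i$ for all pending $i\in S$. It is piecewise linear. Define
\[
v_S(t,\xi)=\max_{i\in S,\ T_i>t}\frac{(\theta_i-\xi)^+}{\Gamma_t(T_i)},\qquad
J_S(t,\xi)=\int_0^{\Gamma_t(T)}(\phi')^\alpha-\sum_{i:\,T_i>t,\ Q_i\subseteq S}\gamma_t(T_i)R_i ,
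\]
where an empty maximum is $0$. Call $S$ \emph{attainable} at $(t,x)$ if it contains no goal that $x$ has already missed.

\begin{lemma}\label{lem:plan}
Assume \textup{(DI)}.
\begin{enumerate}
\item[(a)] At every $(t,x)$ there is a pointwise greatest optimal plan $y^*_{t,x}$. The set $S^*(t,x)=M(y^*_{t,x})$ is the largest attainable set minimizing $J_S(t,x(t))$, and the agent's speed is $v_{S^*(t,x)}(t,x(t))$.
\item[(b)] If $x\le\tilde x$ on $[0,t]$, then $S^*(t,x)\subseteq S^*(t,\tilde x)$.
\item[(c)] For every $S$, a path $x$ on $[0,t]$ has a unique continuation $x^S$ to $[0,T]$ that satisfies $\xi'=v_S(s,\xi)$ almost everywhere on $[t,T]$. If $S\subseteq S'$, then $x^S\le x^{S'}$.
\end{enumerate}
\end{lemma}

Call $S$ \emph{sustainable} at $(t,x)$ if $S\subseteq S^*(s,x^S)$ for all $s$ in some interval $[t,t+\eps)$. In words, an agent who works at the pace required by $S$ continues for a while to want all of $S$. The empty set is sustainable. By parts (b) and (c), so is any union of sustainable sets. Hence there is a largest one.

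\begin{theorem}\label{thm:main}
Assume \textup{(DI)} and consider any task with $n$ goals. Put $t_0=0$ and $x(0)=0$. Given $x$ on $[0,t_j]$ with $t_j<T$, let $S_j$ be the largest sustainable set at $(t_j,x)$, and define
\[
t_{j+1}=\inf\bigl(\{s\in[t_j,T):S_j\not\subseteq S^*(s,x^{S_j})\}\cup\{T\}\bigr),\qquad x=x^{S_j}\ \text{on }[t_j,t_{j+1}].
\]
\begin{enumerate}
\item[(a)] We have $S_0\supsetneq S_1\supsetneq\cdots$, so the construction reaches $T$ in at most $n+1$ rounds. The resulting path $x$ is the greatest solution, and $S^*(t,x)=S_j$ for $t_j<t<t_{j+1}$.
\item[(b)] Plans only move downward: $x\le y^*_{t',x}\le y^*_{t,x}$ on $[0,T]$ whenever $t\le t'<T$.
\item[(c)] There are $m\le2n-1$, times $0=\tau_0<\dots<\tau_m\le T$ and goals $i_1,\dots,i_m$ such that $x$ is constant on $[\tau_m,T]$ and, for $\tau_{l-1}\le t<\tau_l$,
\begin{equation}\label{eq:arc}
x(t)=\theta_{i_l}-\bigl(\theta_{i_l}-x(\tau_{l-1})\bigr)\exp\Bigl(-\int_{\tau_{l-1}}^t\frac{ds}{\Gamma_s(T_{i_l})}\Bigr).
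\end{equation}
\end{enumerate}
\end{theorem}

We say that goal $i_l$ \emph{sets the pace} on the $l$th arc. It is the earliest pending goal that the current plan meets with equality. Under \eqref{eq:gh}, the denominator in \eqref{eq:arc} is $\Gamma_s(T_i)=((1+\lambda(T_i-s))^\beta-1)/(\lambda\beta)$, where $\beta=1+q\mu/\lambda$.

For a single goal $(T,\theta,R)$, the goal is wanted at time $s$ exactly when $(\theta-x(s))^\alpha\le R\,\zeta(s)$, where $\zeta(s)=\gamma_s(T)\Gamma_s(T)^{\alpha-1}$. The construction then returns the abandonment time and the formula of \cite[Theorem~3]{A26}. As in that theorem, the switching times are defined by first crossings and need not be elementary functions of the data.

\subsection{Abandonment and Decreasing Impatience}
By Theorem~\ref{thm:main}(b), abandonment of a goal is permanent. For one goal, \cite[Theorem~1]{A26} obtains this from a hypothesis weaker than (DI), namely that $\zeta$ is non-increasing. With two goals, no weaker hypothesis suffices.

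\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] Suppose \textup{(DI)} fails. Then there are a task with two goals and times $t<t'$ such that the motion on $[0,t']$ is uniquely determined, and one of the goals is missed by every optimal plan at time $t$ but met by every optimal plan at time $t'$.
\item[(b)] Under \eqref{eq:gh}, for every $n$ there is a task with deadlines $T_1<\dots<T_n$ in which the pace is set in turn by the goals $n,n-1,\dots,1,\dots,n-1,n$.
\end{enumerate}
\end{theorem}

The pattern in (b) has a simple reading. The agent first aims at the distant goal and expects to pass the nearer ones along the way. As it falls behind, ever nearer deadlines become binding.

\section{Optimal Reward Scheduling Problem}
From now on the discount function is \eqref{eq:gh}. Write
\[
\nu=\mu/\lambda,\qquad f=-D',\qquad \rho(u)=\frac{f(u)}{D(u)}=\frac{\mu}{1+\lambda u},\qquad W(u)=\int_0^uD^{-q},
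\]
so that $\Gamma_t(s)=W(s-t)$. An \emph{$N$-schedule} is a task with at most $N$ goals, horizon $T$, and $\sum_iR_i\le R$. It is \emph{non-exploitative} if the trajectory meets every goal. Let $G^*(N)$ be the supremum of $x(T)$ over non-exploitative $N$-schedules.

The benchmark is the optimum over $N$ independent non-exploitative stages, found in \cite[Theorem~11]{A26}:
\begin{equation}\label{eq:G}
\begin{gathered}
G(N)=R^{1/\alpha}\bigl(NF(T/N)\bigr)^{1-1/\alpha},\\
F(h)=\min_{0<u\le h}D(u)^qW(u)\exp\Bigl(\alpha q\int_u^h\frac{ds}{W(s)}\Bigr).
\end{gathered}
\end{equation}
By \cite[Lemmas~4 and~8]{A26}, $F$ is increasing, and for small $h$ the minimum is attained at $u=h$. Thus $F(h)=h-q\mu h^2/2+O(h^3)$ as $h\to0$. Taking $u=1$ shows that $F$ is bounded, because $\int_1^\infty1/W<\infty$. With $G_\infty=R^{1/\alpha}T^{1-1/\alpha}$, it follows that
\begin{equation}\label{eq:Gasym}
G(N)=G_\infty\Bigl(1-\frac{\mu T}{2\alpha N}+O(N^{-2})\Bigr)\ \text{ for fixed }T,\qquad
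G(N)\asymp R^{1/\alpha}\min\{T,N\}^{1-1/\alpha}.
\end{equation}
Here and below, $\asymp$ hides constants that depend only on $\alpha,\lambda,\mu$.

\subsection{Fixed Horizon}
Let $k$ be the renewal density of the distribution with survival function $D$. That is, $k$ solves
\[
k=f+k*f,\qquad\text{where } (k*f)(s)=\int_0^sk(r)f(s-r)\,dr .
\]
It is smooth and positive, and $k(0)=\mu$. Integration by parts gives $f=\mu D+k'*D$, and hence $D+k*D=1$. Since $f<\mu D$ on $(0,\infty)$, we get $k<\mu$ there. Therefore
\[
A:=\int_0^T\sqrt{k(s)}\,ds<\sqrt\mu\,T .
\]

\begin{theorem}\label{thm:fine}
Fix $\alpha>1$ and $\lambda,\mu,T,R>0$.
\begin{enumerate}
\item[(a)] $G(N)<G^*(N)\le G_\infty$ for every $N\ge2$.
\item[(b)] As $N\to\infty$,
\[
G^*(N)=G_\infty\Bigl(1-\frac{A^2}{2\alpha TN}+O(N^{-3/2})\Bigr).
\]
\item[(c)] For any sequence of $N$-schedules with $x(T)\ge G^*(N)-o(1/N)$, the empirical distribution of the deadlines converges weakly to the density $\sqrt k/A$ on $[0,T]$.
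\end{enumerate}
The upper bounds in \textup{(a)} and \textup{(b)} also hold for exploitative schedules. The lower bounds are achieved by chains.
\end{theorem}

Brown \cite{Bro} proved that the renewal function is concave when the survival function is log-convex. So $k$ is non-increasing, and it is not constant. Part (c) thus says that the stages should lengthen over time. Equal spacing misses the optimal $1/N$ term, however the goals and rewards are chosen.

\subsection{Arbitrary Horizon}
Put
\[
I(L)=\int_0^LD,\qquad N_c(L)=\frac{L}{I(L)^{1/\alpha}} .
\]
Since $I$ is concave and $I(0)=0$,
\begin{equation}\label{eq:Nc}
N_c(aL)\ge a^{1-1/\alpha}N_c(L)\qquad(a\ge1).
\end{equation}
Hence $N_c$ increases continuously from $0$ to $\infty$, and there is a unique $L_N$ with $N_c(L_N)=N$.

\begin{theorem}\label{thm:order}
For all $N\ge1$ and $T,R>0$,
\[
G^*(N)\asymp R^{1/\alpha}\min\{T,L_N\}^{1-1/\alpha},\qquad
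L_N\asymp\begin{cases}N^{\alpha/(\alpha-1+\nu)}&\nu<1,\\ N(\log(N+1))^{1/\alpha}&\nu=1,\\ N&\nu>1.\end{cases}
\]
Moreover, $G^*(N)\ge\bigl(1-C\sqrt{\max\{1,N_c(T)\}/N}\,\bigr)G_\infty$ for a constant $C=C(\alpha,\lambda,\mu)$.
\end{theorem}

Comparing with \eqref{eq:Gasym}, the ratio $G^*(N)/G(N)$ is unbounded over $N$ and $T$ if and only if $\mu\le\lambda$. This range includes ordinary hyperbolic discounting. For example, take $\alpha=2$ and $\nu=1/2$. On a long horizon, independent stages give progress of order $N^{1/2}$ and chains give order $N^{2/3}$. To reach $99\%$ of $G_\infty$ for large $T$, independent stages need order $T$ deadlines, while order $T^{3/4}$ is necessary and sufficient in our class.

The reason is that a naive agent expects to spread the work of future stages smoothly, and so regards them as profitable. In a chain, all of this expected profit is at stake at the current deadline. When $\int_0^\infty D=\infty$, the stake grows without bound as stages are added.

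\section{Conclusion}
The continuous-time model of \cite{A26} remains exactly solvable with many interacting deadlines, and decreasing impatience is precisely the condition that keeps plans monotone in every task. Once the agent looks past the current stage, the best schedules are different, and they can be better by an unbounded factor.

Several questions are left open. We have not found the exact optimum for a given finite $N$ or the constants in Theorem~\ref{thm:order}. The upper bound in that theorem does not cover exploitative schedules. Rewards that depend on the history in other ways than through a set of required goals, and agents who foresee their own replanning, are also outside our results.

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:plan}}
We first find the optimal plans, without using (DI). Write a plan as $y(s)=\psi(\Gamma_t(s))$ for $s\ge t$. Since $(\alpha-1)q=1$, its effort cost is $\int_0^{\Gamma_t(T)}(\psi')^\alpha$.

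Fix an attainable set $S$ and let $\phi$ be as in Section~4.1, with $\xi=x(t)$. The function $p=\alpha(\phi')^{\alpha-1}$, extended by zero to the right, is a non-increasing step function. It drops only at points $\Gamma_t(T_i)$ with $i\in S$ at which $\phi=\theta_i$. If $y$ meets $S$, convexity gives
\[
\int\bigl((\psi')^\alpha-(\phi')^\alpha\bigr)\ge\int p\,(\psi'-\phi')=\sum_z\bigl(p(z-)-p(z+)\bigr)\bigl(\psi(z)-\phi(z)\bigr)\ge0,
\]
and the first inequality is strict unless $\psi=\phi$. So $y^S=\phi\circ\Gamma_t$ is the unique plan of least effort cost that meets $S$. Its initial speed is $\phi'(0)=v_S(t,x(t))$.

It follows that $\PP_t[y^S]\le J_S$. Also, every plan $y$ has $\PP_t[y]\ge J_{M(y)}$, with equality only if $y=y^{M(y)}$. Hence $\min\PP_t=\min_SJ_S$, and the optimal plans are exactly the $y^S$ with $S$ minimizing $J_S$ among attainable sets. In particular there are finitely many.

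\begin{lemma}\label{lem:compare}
Assume \textup{(DI)} and let $t\le t'<T$. Let $y$ be optimal at $(t,y)$, let $z$ be optimal at $(t',z)$, and suppose $z\le y$ on $[0,t']$. Then $y\vee z$ is optimal at $(t,y)$.
\end{lemma}
\begin{proof}
For a path $w$, define a signed measure on $(t',T]$ by
\[
\pi_w=\sum_{i:\,T_i>t'}R_i\,\one[Q_i\subseteq M(w)]\,\delta_{T_i}-w'(r)^\alpha\,dr .
\]
Almost everywhere, the derivatives of $y\vee z$ and $y\wedge z$ are $y'$ and $z'$ in some order. Also $M(y\vee z)=M(y)\cup M(z)$ and $M(y\wedge z)=M(y)\cap M(z)$. Therefore
\[
\pi_{y\vee z}-\pi_y\ \ge\ \omega:=\pi_z-\pi_{y\wedge z}.
\]
For $s\ge t'$, consider the plan that follows $z$ until time $s$ and then copies the increments of $y\wedge z$. It lies above $y\wedge z$. So its measure equals $\pi_z$ on $(t',s]$ and is at least $\pi_{y\wedge z}$ on $(s,T]$. Optimality of $z$ gives
\[
\Psi(s):=\int_{(s,T]}\gamma_{t'}\,d\omega\ge0 .
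\]
The function $g=\gamma_t/\gamma_{t'}$ is positive, $C^1$ and non-decreasing. Since $y\vee z=y$ on $[0,t']$, Fubini's theorem yields
\[
\PP_t[y]-\PP_t[y\vee z]\ge\int_{(t',T]}g\,\gamma_{t'}\,d\omega=g(t')\Psi(t')+\int_{t'}^Tg'(s)\Psi(s)\,ds\ge0 .\qedhere
\]
\end{proof}

Taking $t'=t$ shows that the optimal plans are closed under $\vee$. So there is a greatest one, and it has the largest initial speed. This proves (a). Lemma~\ref{lem:compare} now gives
\begin{equation}\label{eq:cmp}
t\le t'\ \text{ and }\ z\le y^*_{t,x}\text{ on }[0,t']\quad\Longrightarrow\quad y^*_{t',z}\le y^*_{t,x}\text{ on }[0,T].
\end{equation}
The case $t'=t$ proves (b).

For (c), note that between consecutive deadlines $v_S(s,\xi)$ is continuous, non-negative, and locally Lipschitz in $\xi$. It vanishes for $\xi\ge\max_i\theta_i$. So the equation has a unique solution there. This solution is monotone and bounded, and therefore extends continuously to the next deadline.

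Since $v_S$ is non-increasing in $\xi$, we also have a \emph{comparison principle}. If $\xi'\le v_S(s,\xi)$ and $\eta'\ge v_S(s,\eta)$ almost everywhere, and $\xi\le\eta$ initially, then $\xi\le\eta$ throughout. Indeed, $(\xi-\eta)'\le0$ almost everywhere on $\{\xi>\eta\}$. As $v_S\le v_{S'}$ for $S\subseteq S'$, part (c) follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{The agent stays below its plan.}
Let $S=S^*(t,x)$ and $y=y^*_{t,x}=\phi\circ\Gamma_t$. By (DI), $\gamma_t(s)/\gamma_t(r)\le1/\gamma_s(r)$ for $t\le s\le r$. So for $i\in S$ and almost every $s\in(t,T_i)$, concavity of $\phi$ gives
\begin{equation}\label{eq:super}
\theta_i-y(s)\le y(T_i)-y(s)\le y'(s)\int_s^{T_i}\Bigl(\frac{\gamma_t(s)}{\gamma_t(r)}\Bigr)^qdr\le y'(s)\,\Gamma_s(T_i).
\end{equation}
Thus $y'\ge v_S(s,y)$. By the comparison principle,
\begin{equation}\label{eq:below}
x'(s)\le v_{S^*(t,x)}(s,x(s))\ \text{ a.e. on }[t,b]\quad\Longrightarrow\quad x\le y^*_{t,x}\ \text{ on }[0,b].
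\end{equation}

\paragraph{Part (b) holds for every solution.}
Let $x$ be a solution and fix $t$. Let $b\ge t$ be maximal with $x\le y^*_{t,x}$ on $[0,b]$, and suppose $b<T$. By \eqref{eq:cmp}, $y^*_{b,x}\le y^*_{t,x}$.

For $s$ slightly larger than $b$, the pending goals and the attainable sets are the same as at $b$. Each $J_S(s,x(s))$ is right-continuous at $b$, because the concave majorant depends continuously on the points that define it. Hence, for $s$ close enough to $b$, every minimizing set at time $s$ is also minimizing at time $b$. Lemma~\ref{lem:plan}(a) gives $S^*(s,x)\subseteq S^*(b,x)$.

So $x'\le v_{S^*(b,x)}(s,x)$ almost everywhere just after $b$. By \eqref{eq:below}, $x\le y^*_{b,x}\le y^*_{t,x}$ a little beyond $b$, which is a contradiction. Thus $x\le y^*_{t,x}$ on $[0,T]$ for every $t$, and \eqref{eq:cmp} gives (b).

\paragraph{Part (a).}
Sustainability gives $t_{j+1}>t_j$. For $r\in[t_j,t_{j+1})$ we have $S_j\subseteq S^*(r,x)$, so $x^{S_j}\le y^*_{r,x}$ by \eqref{eq:below}. Then \eqref{eq:cmp} shows that
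\begin{equation}\label{eq:nested}
S^*(s,x)\subseteq S^*(r,x)\qquad\text{for } t_j\le r\le s\le t_{j+1},\ s<T .
\end{equation}
Fix $s\in(t_j,t_{j+1})$ and put $B=S^*(s,x)\supseteq S_j$. Let $x^B$ be the continuation from time $t_j$. For $r\in[t_j,s]$, \eqref{eq:nested} and Lemma~\ref{lem:plan} give $B\subseteq S^*(r,x)\subseteq S^*(r,x^B)$. So $B$ is sustainable at $t_j$, and hence $B=S_j$.

If $t_{j+1}<T$, then \eqref{eq:nested} gives $S_{j+1}\subseteq S^*(t_{j+1},x)\subseteq S_j$. Equality $S_{j+1}=S_j$ would contradict the definition of $t_{j+1}$. The construction therefore ends within $n+1$ rounds, and $x$ is a solution.

Let $\tilde x$ be any solution, and let $b$ be maximal with $\tilde x\le x$ on $[0,b]$. Suppose $b<T$, say $t_j\le b<t_{j+1}$. By (b), the sets $S^*(s,\tilde x)$ decrease with $s$. So they equal a fixed set $B\subseteq S^*(b,\tilde x)$ on some interval $(b,b+\eps)$.

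Let $x^B$ be the continuation of $x$ from time $b$. By comparison, $\tilde x\le x^B$ on $[0,b+\eps)$. By Lemma~\ref{lem:plan}(b), $B$ is sustainable at $(b,x)$. This gives $B\subseteq S_j$, by maximality if $b=t_j$, and because $S^*(b,x)=S_j$ otherwise. Hence $\tilde x\le x^B\le x$ a little beyond $b$, a contradiction. So $x$ is the greatest solution.

\paragraph{Part (c).}
Call goal $i$ \emph{tight} at time $t$ if $t<T_i$ and $y^*_{t,x}(T_i)=\theta_i$. By (b), the times at which $i$ is tight form an interval.

Every vertex of $\phi$ at which the slope drops is a tight goal. If no goal is tight at time $t$, the plan is constant after $t$, and by (b) so is $x$. Otherwise the earliest tight goal $i$ lies on the first linear piece of $\phi$, and the agent's speed is $(\theta_i-x(t))/\Gamma_t(T_i)$.

Let $b$ be the infimum of the times with no tight goal, with $b=T$ if there are none. The tightness intervals cover $[0,b)$. Their at most $2n$ endpoints cut it into at most $2n-1$ pieces, and inside each piece the set of tight goals is constant. Solving the linear equation on each piece gives \eqref{eq:arc}. \qed

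\subsection{Proof of Theorem~\ref{thm:sharp}}
(a) Choose $t<t'<a<b\le T$ such that $\gamma_t/\gamma_{t'}$ is strictly decreasing on $[a,b]$. Then
\[
Z(s)=\int_a^b\bigl(\gamma_s(b)/\gamma_s(r)\bigr)^q\,dr\qquad\text{satisfies}\qquad Z(t)<Z(t').
\]
Take two separate goals, with $(T_1,\theta_1)=(a,1-\delta)$ and $(T_2,\theta_2)=(b,1)$. At a time $s\le t'$, every optimal plan starts at speed at most $(1-x(s))^+/(a-s)$. By comparison, any solution on $[0,t']$ has $x(s)\le s/a$.

Choose $\delta>0$ so small that
\[
\frac{1-\delta-\xi}{\Gamma_s(a)}>\frac{\delta}{\Gamma_s(b)-\Gamma_s(a)}\qquad\text{for all } s\le t',\ 0\le\xi\le t'/a .
\]
At all these states, $v_{\{1,2\}}=v_{\{1\}}$ and
\[
J_{\{1,2\}}-J_{\{1\}}=\gamma_s(b)\bigl(\delta^\alpha Z(s)^{1-\alpha}-R_2\bigr).
\]
Choose $R_2$ strictly between $\delta^\alpha Z(t')^{1-\alpha}$ and $\delta^\alpha Z(t)^{1-\alpha}$. Then choose $R_1$ so large that every optimal plan at these states meets goal 1. On $[0,t']$ the motion is the unique solution of $x'=v_{\{1\}}(s,x)$. Goal 2 is strictly rejected at time $t$ and strictly accepted at time $t'$.

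\medskip
(b) Take separate goals. Let $S$ be the set of all goals, and let $\xi=x^S$ start at time $0$. Since $\Gamma_s(T_i)\le W'(T)(T_i-s)$, the path $\xi$ meets every goal. Since $\Gamma_s(T_i)=(T_i-s)+O((T_i-s)^2)$, we even have $(\theta_i-\xi(s))^+=O(T_i-s)$. So $v_S(s,\xi(s))$ is bounded, and so is the effort cost of $y^S$ along $\xi$. For large enough rewards, $S$ is therefore optimal at all times and $\xi$ is a solution. It is the greatest solution by the comparison principle. It remains to choose the deadlines and levels.

We use induction, the case of one goal being trivial. Suppose goals $2,\dots,n$ have the required pattern, with goal 2 setting the pace on $(a,T_2)$. Let $y_s$ denote the plan at time $s$, and pick $a<t<T_1<T_2$. Because $D$ is strictly log-convex, the last inequality in \eqref{eq:super} is strict for $y_t$ and $i=2$. Hence $\xi(T_1)<y_t(T_1)$. Choose $\theta_1$ strictly between these two values.

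The function $s\mapsto y_s(T_1)$ is non-increasing, is continuous on $(a,T_1)$, and tends to $\xi(T_1)$ as $s\to T_1$. So it first equals $\theta_1$ at some $a'\in(t,T_1)$. Adding goal 1 changes nothing up to time $a'$. From then on, goals 1 and 2 are both tight until their deadlines, since plans decrease and no goal is dropped. So goal 1 sets the pace on $(a',T_1)$ and goal 2 sets it on $(T_1,T_2)$. At time $T_2$ the progress is $\theta_2$, as before, and the later motion is unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:fine}}
Multiplying all levels by $a>0$ and all rewards by $a^\alpha$ multiplies the trajectory by $a$. So a non-exploitative $N$-schedule with progress $X$ and total reward at most $R'$ shows that
\begin{equation}\label{eq:scale}
G^*(N)\ge X(R/R')^{1/\alpha}.
\end{equation}

\paragraph{Chains.}
For $0<u\le h$, put
\[
d(u,h)=h\exp\Bigl(-\int_u^h\frac{ds}{W(s)}\Bigr),\qquad \kappa(u,h)=\frac{d(u,h)^\alpha}{W(u)^{\alpha-1}} .
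\]
Consider a stage of length $h$ that requires progress $h$. When time $u$ remains, $d$ is the work left and $\kappa$ is the perceived cost of finishing it. The function $1/s-1/W(s)$ is non-negative and bounded, so $u\le d(u,h)\le ue^{Ch}$. With $W(u)\ge u$, this gives
\begin{equation}\label{eq:kappa}
\kappa(u,h)\le ue^{Ch},\qquad \kappa(u,h)\le C(h+h^\alpha),
\end{equation}
where $C$ denotes constants depending only on $\alpha,\lambda,\mu$. For the second bound when $h\ge1$, use $d\le h$ if $u\ge1$, and $d\le h\,d(u,1)\le Chu$ if $u<1$.

\begin{lemma}\label{lem:chain}
Let $0=T_0<\dots<T_N\le T$, $h_j=T_j-T_{j-1}$ and $1\le m\le N$. Consider the chain with levels $\theta_j=T_{\min\{j,m\}}$. Suppose that for every $j\le m$ and $u\in(0,h_j]$ the following holds. At time $t=T_j-u$, with the earlier goals met and progress $\theta_j-d(u,h_j)$, some plan meets goal $j$ and has $\PP_t\le0$. Then the trajectory meets every goal.
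\end{lemma}
\begin{proof}
Define $\xi(T_j-u)=\theta_j-d(u,h_j)$ in the stages $j\le m$, and let $\xi$ be constant afterward. In stage $j$, a plan that misses goal $j$ earns no further reward and has $\PP_t\ge0$. By hypothesis, some optimal plan meets goal $j$, so $j\in S^*(t,\xi)$.

Write $d=d(u,h_j)$. For $l>j$ and $\Delta=T_l-T_j$, the facts that $d\ge u$ and that $W(s)/s$ increases give
\[
\frac{\theta_l-\xi(t)}{W(T_l-t)}\le\frac{d+\Delta}{W(u+\Delta)}\le\frac du\cdot\frac{u+\Delta}{W(u+\Delta)}\le\frac d{W(u)} .
\]
So the agent's speed is $d/W(u)=\xi'(t)$, and $\xi$ is a solution. It meets every goal, and hence so does the greatest solution.
\end{proof}

\paragraph{Lower bound in (a).}
Take $m=N$, $h=T/N$ and $T_j=jh$. Give each goal the reward
\[
\bar R=\max_{0<u\le h}\kappa(u,h)/D(u)=h^\alpha F(h)^{1-\alpha}.
\]
The plan that finishes the current stage and stops has $\PP_t\le0$. Lemma~\ref{lem:chain} and \eqref{eq:scale} give $G^*(N)\ge T(R/(N\bar R))^{1/\alpha}=G(N)$ for every $N\ge1$.

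Now let $N\ge2$, and lower $R_1$ by a small $\delta\in(0,\bar R/2)$. Only stage 1 is affected. By \eqref{eq:kappa}, there is $u_1\in(0,h)$, independent of $\delta$, such that the same plan still works for $u\le u_1$. For $u\in[u_1,h]$, extend the plan through stage 2. This lowers $\PP_t$ by
\[
D(u+h)\bigl(\bar R-h^\alpha Z(u)^{1-\alpha}\bigr),\qquad Z(u)=\int_0^h\Bigl(\frac{D(u+h)}{D(u+s)}\Bigr)^qds .
\]
The function $Z$ is strictly increasing, and $h^\alpha Z(0)^{1-\alpha}=\kappa(h,h)/D(h)\le\bar R$. So this gain has a positive lower bound on $[u_1,h]$, which covers the loss of $\delta$ when $\delta$ is small. The same progress is obtained with a smaller total reward, and \eqref{eq:scale} gives $G^*(N)>G(N)$.

\paragraph{Lower bound in (b).}
In the rest of this proof, constants may also depend on $T$. Define $T_j$ by $\int_0^{T_j}\sqrt k=jA/N$, and put $\eta=A/\sqrt k$. Then $h_j=\eta(T_j)/N+O(N^{-2})$. Let
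\[
\sigma(s)=\frac12\Bigl(\mu\,\eta(s)+\int_s^Tk'(r-s)\eta(r)\,dr\Bigr).
\]
Fubini's theorem, together with $f=\mu D+k'*D$ and $k(0)=\mu$, gives
\begin{equation}\label{eq:sigma}
\int_t^TD(s-t)\sigma(s)\,ds=\frac12\int_t^Tf(s-t)\eta(s)\,ds,\qquad \int_0^T\sigma=\frac12\int_0^T\eta k=\frac{A^2}2 .
\end{equation}
Take $m=N$ and $R_j=h_j(1+\sigma(T_j)/N)$, which is positive for large $N$.

At a time $t$ in stage $j$, consider the plan that finishes this stage at cost $\kappa(u,h_j)$ and then proceeds at speed 1. By \eqref{eq:kappa}, $D(u)R_j-\kappa(u,h_j)\ge-O(N^{-2})$. Each later stage $l$ contributes to $-\PP_t$ the amount
\[
D(T_l-t)R_l-\int_{T_{l-1}}^{T_l}D(s-t)\,ds=\frac{h_l}N\Bigl(D(T_l-t)\sigma(T_l)-\tfrac12f(T_l-t)\eta(T_l)\Bigr)+O(N^{-3}).
\]
The main terms form $1/N$ times a Riemann sum of a smooth function whose integral over $[t,T]$ vanishes by \eqref{eq:sigma}. Hence $\PP_t\le O(N^{-2})$, uniformly in $t$.

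Adding $C'/N^2$ to $R_N$, for a large constant $C'$, makes $\PP_t\le0$ at all times. By Lemma~\ref{lem:chain}, the agent reaches progress $T$. The total reward is $T+A^2/(2N)+O(N^{-2})$. Now \eqref{eq:scale} gives the lower bound.

\paragraph{An upper bound for every schedule.}
Consider any $N$-schedule, exploitative or not. Let $s_1<\dots<s_m$ be its distinct deadlines, and put $s_0=0$. Write $h_j=s_j-s_{j-1}$ and $D_{ij}=D(s_j-s_i)$ for $i<j$. Define $a_0,\dots,a_{m-1}$ recursively by
\begin{equation}\label{eq:weights}
\sum_{i<j}a_iD_{ij}=1\qquad(j=1,\dots,m).
\end{equation}
These weights are non-negative, because $a_0=1/D(h_1)$ and
\begin{equation}\label{eq:arec}
a_jD(h_{j+1})=\sum_{i<j}a_i(D_{ij}-D_{i,j+1})\qquad(1\le j<m).
\end{equation}
Put
\[
\ell_{ij}=\int_{s_{j-1}}^{s_j}\Bigl(\frac{D_{ij}}{D(s-s_i)}\Bigr)^qds\le h_j,\qquad \Lambda=\sum_{j=1}^m\sum_{i<j}a_iD_{ij}\ell_{ij}\le T .
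\]

\begin{lemma}\label{lem:dual}
$x(T)\le R^{1/\alpha}\Lambda^{1-1/\alpha}$.
\end{lemma}
\begin{proof}
Let $r_j$ be the total reward attached to the date $s_j$, and let $\Delta_j=x(s_j)-x(s_{j-1})$. Fix $i<m$ and put $y=y^*_{s_i,x}$. Doing nothing has perceived cost at most $0$, so the effort cost of $y$ is at most $\sum_{j>i}D_{ij}r_j$. For any $v>0$ and $s\in(s_{j-1},s_j)$ with $j>i$, Young's inequality gives
\[
D(s-s_i)\,y'(s)^\alpha\ge D_{ij}\Bigl(\alpha v^{\alpha-1}y'(s)-(\alpha-1)v^\alpha\bigl(D_{ij}/D(s-s_i)\bigr)^q\Bigr).
\]
By Theorem~\ref{thm:main}(b), $y\ge x$, with equality at $s_i$. Since $D_{ij}$ is positive and decreasing in $j$, summation by parts gives
\[
\sum_{j>i}D_{ij}\bigl(y(s_j)-y(s_{j-1})\bigr)\ge\sum_{j>i}D_{ij}\Delta_j .
\]
Combining these inequalities,
\[
\sum_{j>i}D_{ij}\bigl(r_j-\alpha v^{\alpha-1}\Delta_j+(\alpha-1)v^\alpha\ell_{ij}\bigr)\ge0 .
\]
Multiply by $a_i$ and sum over $i$. The agent does not move after $s_m$, so \eqref{eq:weights} yields
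\[
R-\alpha v^{\alpha-1}x(T)+(\alpha-1)v^\alpha\Lambda\ge0 .
\]
If $x(T)>0$, take $v=x(T)/\Lambda$.
\end{proof}

Since $\Lambda\le T$, this proves the upper bound in (a).

\paragraph{Upper bound in (b), and part (c).}
It suffices to consider schedules with $x(T)\ge G_\infty(1-O(1/N))$. For these, Lemma~\ref{lem:dual} gives $T-\Lambda=O(1/N)$. We have
\begin{align*}
T-\Lambda&=(T-s_m)+\sum_j\sum_{i<j}a_iD_{ij}(h_j-\ell_{ij}),\\
h_j-\ell_{ij}&=\int_0^{h_j}\Bigl(1-\exp\Bigl(-q\int_0^u\rho(s_j-s_i-r)\,dr\Bigr)\Bigr)du .
\end{align*}
Since $\rho\ge\rho(T)>0$ on $[0,T]$, the last integral is at least a constant times $h_j^2$. Therefore $T-s_m=O(1/N)$ and $\delta:=\max_jh_j=O(N^{-1/2})$. Expanding the integral gives
\[
T-\Lambda\ge\frac q2\sum_jh_j^2\bigl(k_j-O(\delta)\bigr),\qquad k_j:=\sum_{i<j}a_if(s_j-s_i).
\]

We claim that $k_j=k(s_j)+O(\delta)$. By \eqref{eq:weights}, $0\le k_j\le\mu$ and $\sum_ia_i\le1/D(T)$. Also $a_0=1+O(\delta)$, and \eqref{eq:arec} gives $a_i=h_{i+1}(k_i+O(\delta))$ for $i\ge1$. Thus
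\[
k_j=f(s_j)+\sum_{1\le i<j}h_{i+1}k_if(s_j-s_i)+O(\delta).
\]
The values $k(s_j)$ satisfy the same relation, by the renewal equation and a Riemann sum. So the errors $e_j=|k_j-k(s_j)|$ obey $e_j\le O(\delta)+\mu\sum_{1\le i<j}h_{i+1}e_i$. The discrete Gronwall inequality gives $e_j\le O(\delta)e^{\mu T}$, proving the claim.

Put $b_j=\int_{s_{j-1}}^{s_j}\sqrt k$ for $j\le m$, and $b_j=0$ for $m<j\le N$. We have shown that
\[
T-\Lambda\ge\frac q2\bigl(1-O(N^{-1/2})\bigr)\sum_jb_j^2 .
\]
Lemma~\ref{lem:dual} and the inequality $(1-z)^{1-1/\alpha}\le1-(1-1/\alpha)z$ now give
\[
x(T)\le G_\infty\Bigl(1-\frac{1-O(N^{-1/2})}{2\alpha T}\sum_{j=1}^Nb_j^2\Bigr).
\]
Since $\sum_jb_j=A-O(1/N)$, the Cauchy--Schwarz inequality gives $\sum_jb_j^2\ge A^2/N-O(N^{-2})$. This completes (b).

Under the hypothesis of (c), we get $\sum_jb_j^2\le A^2/N+o(1/N)$. Hence $\sum_j(b_j-A/N)^2=o(1/N)$, and so $\sum_j|b_j-A/N|=o(1)$. It follows that $m/N\to1$ and that $\int_0^{s_j}\sqrt k=jA/N+o(1)$, uniformly in $j\le m$. This proves (c). \qed

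\subsection{Proof of Theorem~\ref{thm:order}}
Constants in this proof depend only on $\alpha,\lambda,\mu$. For $L\ge1$, the integral $I(L)$ has order $L^{1-\nu}$, $\log(L+1)$ or $1$ according as $\nu<1$, $\nu=1$ or $\nu>1$. This gives the stated orders of $L_N$.

\paragraph{Lower bound.}
Let $L\le T$, $h=L/N$ and $0<\eps<1$. Use the chain of Lemma~\ref{lem:chain} with
\[
T_j=jh,\qquad m=N-\lfloor\eps N\rfloor,\qquad R_j=(1+\eps)h .
\]
At a time $t$ in a stage $j\le m$, consider the plan that finishes this stage and then proceeds at speed 1 until $T_m$. It earns all pending rewards. Each stage $l$ with $j<l\le m$ costs at most $hD(T_{l-1}-t)$. At least $\eps N$ goals are pending, so
\[
-\PP_t\ge\eps h\sum_{l\ge j}D(T_l-t)-\kappa(u,h)\ge\eps\bigl(I(\eps L)-h\bigr)-C(h+h^\alpha).
\]
By concavity, $I(\eps L)\ge\eps I(L)$. So the right side is non-negative once $\eps^2I(L)\ge(C+1)(h+h^\alpha)$.

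Put $z=\max\{1,N_c(L)\}/N$ and suppose $z\le1$. Then $h^\alpha/I(L)=(N_c(L)/N)^\alpha\le z$. Also $h/I(L)\le Cz$, using $I(L)\ge I(1)$ if $L\ge1$ and $I(L)\ge D(1)L$ if $L<1$. So we may take $\eps=C_1\sqrt z$ for a constant $C_1\ge1$, provided this is less than $1$.

The progress is at least $(1-\eps)L$, and the total reward is $(1+\eps)L$. By \eqref{eq:scale},
\begin{equation}\label{eq:lower}
G^*(N)\ge\bigl(1-2C_1\sqrt z\bigr)R^{1/\alpha}L^{1-1/\alpha}.
\end{equation}
This inequality is trivial when $C_1\sqrt z\ge1$. Taking $L=T$ proves the last assertion of the theorem.

Next take $L=\min\{T,\delta L_N\}$ for a small constant $\delta$. By \eqref{eq:Nc}, $N_c(L)\le\delta^{1-1/\alpha}N$. So the first factor in \eqref{eq:lower} is at least $1/2$ for all $N$ larger than some constant $N_0$. For $N\le N_0$ we have $L_N\le L_{N_0}$, and the required bound follows from $G^*(N)\ge G(N)$ and \eqref{eq:Gasym}.

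\paragraph{Upper bound.}
Take a non-exploitative $N$-schedule with $x(T)>0$, and define $L$ by $x(T)=R^{1/\alpha}L^{1-1/\alpha}$. By Lemma~\ref{lem:dual}, $L\le T$. After rescaling we may assume $x(T)=R=L$. We show that $N_c(L)\le CN$. By \eqref{eq:Nc}, this gives $L\le C'L_N$ and finishes the proof.

Extend all paths by constants beyond $T$. For $t$ before the last deadline, let $u(t)>0$ be the time to the next one. The agent does not move after the last deadline.

\emph{Step 1: most progress is made shortly before a deadline.}
Since $W(s)\asymp s^{1+q\nu}$ for $s\ge1$, there is a constant $b$ with
\[
\frac b{W(b)}+\int_b^\infty\frac{ds}{W(s)}\le\frac14 .
\]
For almost every $t$ with $x'(t)>0$, we have $x'(t)=(\theta_i-x(t))/W(T_i-t)$ for some pending goal $i$. Every goal is met, so $\theta_i\le x(T_i)$. If $u(t)>b$, it follows that
\[
x'(t)\le\int_t^\infty\frac{x'(s)\,ds}{W(\max\{b,s-t\})}.
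\]
Integrating over $t$ gives $\int_{\{u>b\}}x'\le L/4$.

\emph{Step 2: most progress is made when upcoming rewards are moderate.}
Let $B(t)=\sum_{T_i\le t}R_i$. Call $t$ \emph{good} if
\[
B(s)-B(t)\le4\bigl(x(s)-x(t)\bigr)\qquad\text{for all }s\ge t .
\]
We use the rising-sun argument of Riesz \cite{Rie}. Put $\Phi=4x-B$ and $\Psi(t)=\inf_{s\ge t}\Phi(s)$, so that $t$ is good exactly when $\Psi(t)=\Phi(t)$.

The function $\Phi$ is non-decreasing between deadlines, and it can only jump downward at a deadline. So between deadlines $\Psi$ is the minimum of $\Phi$ and a constant, and at deadlines $\Psi$ is continuous. Hence $\Psi$ is absolutely continuous, with $\Psi'\le4x'\,\one[\text{good}]$ almost everywhere. Since $\Psi(0)\le0$ and $\Psi(T)\ge4L-L$, we obtain $\int_{\text{good}}x'\ge3L/4$.

\emph{Step 3: the speed at good times is limited.}
Let $t$ be good and $y=y^*_{t,x}$. Put $E(\ell)=\int_t^{t+\ell}(y')^\alpha$. Choose a constant $C_2\ge1$ with $4v\le v^\alpha/2+C_2$ for all $v\ge0$. Since $y\ge x$ by Theorem~\ref{thm:main}(b), and $y(t)=x(t)$,
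\[
B(t+\ell)-B(t)\le4\int_t^{t+\ell}y'\le\tfrac12E(\ell)+C_2\ell .
\]
The left side is also at most $L$, so we may replace $C_2\ell$ by $C_2\min\{\ell,L\}$.

Integrate against $f(\ell)\,d\ell$ over $(0,\infty)$, using $\int_r^\infty f=D(r)$. The integral of $E$ is the perceived effort cost $K$ of $y$. The integral of $\min\{\ell,L\}$ is $I(L)$. The integral of the left side is the discounted value of all pending rewards, which is at least $K$ because $\PP_t[y]\le0$. Therefore $K\le2C_2I(L)$.

The first linear piece of $\phi$ lasts at least until the next deadline. So, for almost every $t$, we have $K\ge x'(t)^\alpha W(u(t))\ge x'(t)^\alpha u(t)$. Thus at almost every good time,
\[
x'(t)\le\bigl(2C_2I(L)/u(t)\bigr)^{1/\alpha}.
\]

There are at most $N$ deadlines and $\alpha>1$, so the three steps combine to give
\[
\frac L2\le\int_{\text{good},\ u\le b}x'\le N\bigl(2C_2I(L)\bigr)^{1/\alpha}\int_0^bu^{-1/\alpha}\,du\le CN\,I(L)^{1/\alpha}.
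\]
Hence $N_c(L)\le2CN$, as required. \qed

\end{document}
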